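# Learning the long-time behavior of the Glauber dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long an unknown Ising model must be watched before its future can be predicted. The data is one trajectory of the Glauber dynamics. The goal is to forecast the law of the whole configuration at an arbitrary horizon, within total variation distance $\varepsilon$. The horizon may be exponentially longer than the observation, and nothing is assumed about mixing.

We determine the minimax observation time up to logarithmic factors. For bounded-degree models on $p$ nodes, $\widetilde\Theta(p^2/\varepsilon^2)$ updates per node are necessary and sufficient for a forecast from any prescribed state. For forecasts that hold simultaneously from all states, the answer is $\widetilde\Theta(p^3/\varepsilon^2)$. One algorithm, running in time linear in the data, attains both rates. Symmetry of the couplings is essential: without it, the same update rule can require $e^{\Omega(\sqrt p)}$ updates per node, even if only one parameter is unknown.

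## I. Introduction

A dynamical model of agents, spins or neurons is usually fitted in order to say what the system will do later. One wants to know whether a convention will be overturned, how long a metastable pattern will last, or where the system will settle if it is restarted elsewhere. Such questions concern times much longer than the available record, and events that the record does not contain.

Bresler, Gamarnik and Shah [1] showed that the graph of an Ising model can be recovered by watching its Glauber dynamics for time $O(\log p)$, however slowly the dynamics mixes. Their premise is that nature runs a local Markov chain and cannot be expected to reach equilibrium. By the same premise, the equilibrium distribution does not describe what the system will do. For that one needs the transition kernel at large times, and this paper finds the cost of learning it.

### A. Complexity of forecasting

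An observation of length $T$ determines each parameter up to an error of order $T^{-1/2}$. There are two standard ways to turn this into a forecast at horizon $t$.

The first compares the laws of entire paths. Their relative entropy is of order $pt/T$, so the guarantee expires before $t$ reaches $T$. The second uses perturbation bounds for Markov chains. These hold for all $t$, but they multiply the error by the mixing or relaxation time [8–10], which can be exponential in $p$. For the slowly mixing models that motivated [1], neither approach gives a subexponential observation time. There is also reason for caution: Hermon and Peres [11] showed that changing the edge weights of a reversible chain by factors $1+o(1)$ can change the order of its mixing time.

### B. Main results

A forecast is *pointwise* if, for each starting state and horizon, it is accurate with good probability. It is *uniform* if, with good probability, it is accurate for all starting states and horizons at once.

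| Task | Updates per node | Source |
|---|---|---|
| Recover the graph | $\Theta(\log p)$ | [1] |
| Pointwise forecast | $\widetilde\Theta(p^2/\varepsilon^2)$ | Theorems 1 and 2 |
| Uniform forecast | $\widetilde\Theta(p^3/\varepsilon^2)$ | Theorems 1 and 2 |
| Pointwise forecast, asymmetric couplings | $e^{\Omega(\sqrt p)}$ | Theorem 3 |

The upper bounds hold for every fixed degree and temperature, with the graph unknown. The lower bounds hold for a suitable constant degree and temperature, with the graph known. In this class the Gibbs distribution can be learned from $O(p/\varepsilon^2)$ updates per node, so Theorem 2 also shows that the approach to equilibrium is strictly harder to learn than equilibrium itself.

### C. Other related work

The results of [1] have been extended to parameter estimation [2, 3], to observing only the spin flips [4], to higher-order interactions [5], and to Gaussian models [6, 7]. These works recover graphs or parameters, and do not bound the error of long-time predictions.

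Our upper bound pairs entropy production with a variance through the Cauchy–Schwarz inequality. This idea comes from thermodynamic uncertainty relations, and Lemma 1 is a version of the relation of Liu, Gong and Ueda [12]. Related bounds on linear response appear in [13–15]. Here the perturbation is finite, moves the stationary law, and is small only on average over the data. Exploiting this average is what gives the rate $p^2$.

The construction for Theorem 2 resembles the receptor and readout schemes of chemical sensing [16]. Its analysis uses variational ideas from metastability [17] and a cut-width argument as in [18]. The construction for Theorem 3 combines classical devices for reliable computation [19, 20] and asynchronous circuits [21].

### D. Outline

Section II formulates the problem. Section III gives the algorithm and its analysis, and Section IV proves the matching lower bounds. Section V treats asymmetric couplings.

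## II. Problem statement

### A. Ising model

Let $G=([p],E)$ have maximum degree at most $d$, and write $\partial i$ for the set of neighbors of $i$. The Gibbs distribution on $\{-1,+1\}^p$ is proportional to $e^{U_\theta}$, where
$$U_\theta(x)=\sum_{\{i,j\}\in E}\theta_{ij}x_ix_j+\sum_i\theta_ix_i .$$
As in [1], we assume $\alpha\le|\theta_{ij}|\le\beta$ on edges. We also allow external fields with $|\theta_i|\le\beta$. The class of these models is denoted by $\Theta(d,\alpha,\beta)$.

### B. The Glauber dynamics

Every node has an independent Poisson clock of rate one. When the clock of $i$ rings in state $x$, the spin is set to $+1$ with probability
$$\tfrac12\big(1+\tanh F_i(x)\big),\qquad F_i(x)=\theta_i+\sum_j\theta_{ij}x_j, \tag{1}$$
and to $-1$ otherwise. We write $\sigma^t$ for the state at time $t$ and $P^\theta_t(x,\cdot)$ for its law given $\sigma^0=x$.

The chain is reversible. If $x$ and $y$ differ in one spin, the jump rate from $x$ to $y$ is $c(x,y)/m(x)$, where
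$$m=e^{U_\theta},\qquad c(x,y)=\big(m(x)^{-1}+m(y)^{-1}\big)^{-1}. \tag{2}$$

Rule (1) also makes sense when $\theta_{ij}\ne\theta_{ji}$, and then defines the asymmetric kinetic Ising model. Let $\vec\Theta(d,\alpha,\beta)$ be the corresponding class. Its coupling matrices have zero diagonal and at most $d$ nonzero entries in each row and column, each of magnitude in $[\alpha,\beta]$.

### C. Forecasting

The learner sees an arbitrary initial state, together with the time, site and outcome of every update in $[0,T]$. A *forecaster* maps this data to a family of distributions $\widehat P_t(x,\cdot)$. Its loss is
$$\ell(x,t)=\|\widehat P_t(x,\cdot)-P^\theta_t(x,\cdot)\|_{\rm TV}.$$
It is *pointwise $\varepsilon$-accurate* on a class if, for every model in the class and every initial state of the observation,
$$\sup_{x,\;t\ge0}\ \mathbb P\big(\ell(x,t)>\varepsilon\big)\le\tfrac14 .$$
It is *uniformly $\varepsilon$-accurate* if instead
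$$\mathbb P\Big(\sup_{x,\;t\ge0}\ell(x,t)>\varepsilon\Big)\le\tfrac14 .$$
A uniform forecast may be applied to a state chosen after seeing the data, such as $\sigma^T$. By the Markov property it also gives the joint law at any $n$ future times within $n\varepsilon$.

## III. Forecasting algorithm

In this section $C$ denotes constants that depend only on $d,\alpha,\beta$.

### A. Propagation of errors

A reversible chain produces only a bounded amount of entropy over its entire lifetime. We use this budget to limit the effect of estimation errors.

Consider an irreducible chain on a finite set with jump rates $c(x,y)/m(x)$, where $c$ is symmetric. Let $\pi\propto m$, and let $H\ge1$ satisfy $\min\pi\ge e^{-H}$. For an edge $e=\{x,y\}$ of the state graph, put $\nabla f=f(y)-f(x)$ and $\bar f=f(x)+f(y)$. Fix a state $x_0$, and let $\mu_s=P_s(x_0,\cdot)$ and $h_s=\mu_s/m$. Summation by parts gives
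$$\dot\mu_s(f)=-\sum_e c\,\nabla h_s\nabla f. \tag{3}$$

**Lemma 1.** *Let $\mathcal D_s(e)=c(\nabla h_s)^2/\bar h_s$. Then*
$$\int_0^\infty\sum_e\mathcal D_s(e)\,ds\le \frac H2,\qquad \|\dot\mu_t\|_1\le\frac{\sqrt{H/2}}{t}.$$

*Proof.* By (3) and the inequality $(a-b)\log(a/b)\ge2(a-b)^2/(a+b)$,
$$-\frac d{ds}D(\mu_s\|\pi)=\sum_ec\,\nabla h_s\nabla\log h_s\ge2\sum_e\mathcal D_s(e).$$
Since $D(\mu_0\|\pi)\le H$, the first claim follows.

For the second, take $|f|\le1$ and put $g_s=P_{t-s}f$. Then $\dot\mu_t(f)=\dot\mu_s(g_s)$ for every $s\in[0,t]$. Moreover $\sum_ec\,\bar h_s(\nabla g_s)^2=\frac d{ds}\mu_s(g_s^2)$, whose integral is at most one. Integrating (3) over $s$ and applying Cauchy–Schwarz gives $t|\dot\mu_t(f)|\le\sqrt{H/2}$. ∎

**Lemma 2.** *Let $(m',c')$ be a random second chain on the same state graph, whose stationary law is almost surely bounded below by $e^{-H}$. Suppose that for every state $x$ and edge $e$,*
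$$\mathbb E\Big|\frac{m'(x)}{m(x)}-1\Big|\le\eta,\qquad \mathbb E\,\frac{(c'(e)-c(e))^2}{c(e)c'(e)}\le\eta^2 .$$
*Then $\mathbb E\|P'_t(x_0,\cdot)-P_t(x_0,\cdot)\|_{\rm TV}\le5\eta\sqrt H$ for all $x_0$ and $t$.*

*Proof.* Put $w=m'/m-1$, and let $L'$ be the generator of the second chain. For a differentiable family of functions $\varphi_s$, summation by parts and (3) give
$$\int_0^t\sum_xm'h_s\,(\partial_s+L')\varphi_s\,ds=\mu_t(\varphi_t)-\mu_0(\varphi_0)+I(\varphi)-J(\varphi), \tag{4}$$
where
$$I(\varphi)=\int_0^t\mu_s(w\,\partial_s\varphi_s)\,ds,\qquad J(\varphi)=\int_0^t\sum_e(c'-c)\nabla h_s\nabla\varphi_s\,ds .$$
Take $|f|\le1$ and $g_s=P'_{t-s}f$. We apply (4) with $\varphi=g$ and with $\varphi=g^2$.

In both cases $|\varphi_s|\le1$, and Lemma 1 for the second chain gives $|\partial_s\varphi_s|\le\sqrt{2H}/(t-s)$. Use this bound on $[0,t/2]$ and integrate by parts on $[t/2,t]$. The result is $|I(\varphi)|\le R_1$, where
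$$R_1=\int_0^{t/2}\frac{\sqrt{2H}}{t-s}\,\mu_s(|w|)\,ds+\mu_{t/2}(|w|)+\mu_t(|w|)+\int_{t/2}^t\sum_x|\dot\mu_s(x)||w(x)|\,ds .$$
Also define
$$R_2=\int_0^t\sum_e\frac{(c'-c)^2}{cc'}\,\mathcal D_s\,ds,\qquad \Gamma=\int_0^t\sum_ec'\,\bar h_s(\nabla g_s)^2\,ds .$$
By Cauchy–Schwarz, $|J(g)|\le\sqrt{R_2\Gamma}$ and $|J(g^2)|\le2\sqrt{R_2\Gamma}$.

The quantities $R_1$ and $R_2$ do not depend on $f$, and their weights involve only the nonrandom chain. Lemma 1 therefore gives
$$\mathbb ER_1\le\eta\big(2+(\sqrt{2H}+\sqrt{H/2})\log2\big)\le4\eta\sqrt H,\qquad \mathbb ER_2\le\eta^2H/2 .$$

Suppose that $R_1,R_2\le1$. For $\varphi=g^2$ the left side of (4) equals $\Gamma$. Hence $\Gamma\le2+2\sqrt\Gamma$, which implies $\Gamma\le8$. For $\varphi=g$ the left side vanishes, so
$$|P_tf(x_0)-P'_tf(x_0)|\le R_1+\sqrt{8R_2}.$$
Thus the total variation distance is at most $R_1+\sqrt{2R_2}$. This bound is trivial if $R_1>1$ or $R_2>1$, so it always holds. Taking expectations completes the proof. ∎

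### B. Estimating parameters

We use the following known result, proved in [1] for zero field and in [4] in general. From any initial state, the graph can be recovered with probability at least $0.99$ from an observation of length $C\log p$, in runtime $Cp^2\log p$.

Suppose that the graph is given, and put $K=\beta(d+1)$. For each node $i$ and pattern $s\in\{\pm1\}^{\partial i}$, average the outcomes of the first $n$ updates of $i$ that occur while its neighbors show $s$. Apply $\operatorname{artanh}$, clip to $[-2K,2K]$, and call the result $\widehat F_i(s)$. Define
$$\widehat\theta_i=2^{-|\partial i|}\sum_s\widehat F_i(s),\qquad \widehat\theta_{ij}=\widehat\theta_{ji}=2^{-|\partial i|}\sum_ss_j\widehat F_i(s)\quad(j\in\partial i,\ j>i). \tag{5}$$

Using a fixed number of updates per pattern makes the errors independent. To see this, draw in advance an independent i.i.d. sequence of signs with mean $\tanh F_i(s)$ for each pair $(i,s)$. Run the dynamics by reading, at each update, the next unused entry of the relevant sequence. Let $\widetilde\theta$ be the value of (5) computed from the true graph and the first $n$ entries of every sequence.

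**Lemma 3.** *Let $W=U_{\widetilde\theta}-U_\theta$ and $n\ge p$. For every $x$ and every $|u|\le2$,*
$$\mathbb Ee^{uW(x)}\le1+Cp/n,\qquad \mathbb E\max_x|W(x)|\le Cp/\sqrt n .$$

*Proof.* The errors $\xi_{i,s}=\widehat F_i(s)-F_i(s)$ are independent and bounded. At any point of $[-\tanh K,\tanh K]$, the clipped $\operatorname{artanh}$ differs from its tangent line by at most $C$ times the squared distance to that point. Hence $|\mathbb E\xi_{i,s}|+\mathbb E\xi_{i,s}^2\le C/n$.

By (5), $W(x)$ is a linear combination of these at most $2^dp$ errors, with coefficients in $[-1,1]$. Therefore $\mathbb Ee^{uW(x)}\le(1+C/n)^{2^dp}$ and $\max|W|\le\sum|\xi_{i,s}|$. Both claims follow. ∎

Every pattern appears often. In a unit of time, each neighbor of $i$ may be updated exactly once, during the first half, to its value in $s$, and $i$ may then be updated during the second half. From any state this has probability at least
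$$q=(1-e^{-1/2})\big(\tfrac14e^{-1-2K}\big)^d .$$

### C. Forecasting algorithm

> **Algorithm 1: GlauberForecast**
> 1. Recover the graph from the first $C\log p$ units of time.
> 2. Compute $\widehat\theta$ from (5) with $n=\lfloor qT/4\rfloor$. If some pattern has fewer than $n$ updates, set $\widehat\theta=0$.
> 3. Output $\widehat\theta$, representing the forecast $\widehat P_t=P_t^{\widehat\theta}$.

**Theorem 1.** *Let $0<\varepsilon<1$. On $\Theta(d,\alpha,\beta)$, GlauberForecast is pointwise $\varepsilon$-accurate if $T\ge Cp^2/\varepsilon^2$, and uniformly $\varepsilon$-accurate if $T\ge Cp^3/\varepsilon^2$. Its expected runtime is $O(pT)$.*

*Proof.* Step 2 spends constant time on each update, which gives the runtime. By a Chernoff bound, some pattern has too few updates with probability at most $2^dp\,e^{-q\lfloor T\rfloor/8}\le0.01$. Hence $\widehat\theta=\widetilde\theta$ with probability at least $0.98$. By Markov's inequality, it suffices to bound the expected loss of $\widetilde\theta$ by $\varepsilon/5$.

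Let $(m,c)$ and $(m',c')$ be given by (2) for $\theta$ and $\widetilde\theta$. Both have bounded parameters, so we may take $H=Cp$. We have $m'/m=e^W$, and $c'(x,y)/c(x,y)$ lies between $e^{W(x)}$ and $e^{W(y)}$. Thus
$$\Big(\frac{m'}m-1\Big)^2\le e^{2W}+e^{-2W}-2,\qquad \frac{(c'-c)^2}{cc'}\le\sum_{z\in\{x,y\}}\big(e^{W(z)}+e^{-W(z)}-2\big).$$
By Lemma 3, Lemma 2 applies with $\eta=C\sqrt{p/n}$. This gives $\mathbb E\,\ell(x,t)\le Cp/\sqrt T$ for all $x$ and $t$.

For the uniform claim, condition on $\widetilde\theta$ and let $\omega=\max|W|$. If $\omega\le1$, Lemma 2 applies with $\eta=2\omega$, so $\sup\ell\le10\,\omega\sqrt H$. The same bound is trivial if $\omega>1$. Lemma 3 now gives $\mathbb E\sup\ell\le Cp^{3/2}/\sqrt T$. ∎

The two stationary laws differ by at most $\pi(|e^W-1|)$ in total variation. The same estimator therefore learns the Gibbs distribution once $T\ge Cp/\varepsilon^2$.

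## IV. A lower bound on the observation time

We construct an Ising model that measures its own parameters. Its initial state selects a set of external fields, and its state at a much later time reveals their sum to accuracy about $p^{-1/2}$. A forecaster must know that sum equally well.

Let $k$ be the odd integer in $[\log p,\log p+2)$, and let $N=\lfloor p/(13k)\rfloor$. A *block* is a set of $k$ spins indexed by $[k]$. We write $\mathbf y$ for its spin vector and $y$ for the average spin. By Friedman's theorem [22], for each $\rho>0$ there is an even $D$ with the following property. For all large $k$, some simple $D$-regular graph on $[k]$ has a normalized adjacency matrix $M$ satisfying
$$\|M\mathbf y-y\mathbf 1\|_2\le\rho\sqrt k\qquad\text{for all }\mathbf y\in\{\pm1\}^k. \tag{6}$$
Let $B=10^4$, let $\Lambda$ be a large absolute constant, and put $\rho=e^{-10B\Lambda}$ and $Q=e^{\Lambda k}$.

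The model has $N$ *cells*. Leftover nodes are isolated and play no role. Cell $a$ consists of a block $y_a$ and four *switches*, one for each polarity $\varsigma\in\{\pm1\}$ and barrier $b\in\{B,2B\}$. A switch has three blocks $z,v,w$ and contributes
$$bz^2+(1+\varsigma y_a)(v+w)+z(v-w) \tag{7}$$
to the polynomial
$$\Phi=\sum_{a=1}^N10y_a^2+\sum_{a=1}^{N-1}y_ay_{a+1}+\sum_{\text{switches}}(7).$$
The *sign* of a switch is $\operatorname{sgn}z$. A switch is *fast* if $b=B$ and *slow* if $b=2B$.

Define $U_0$ by replacing each quadratic monomial $yz$ of $\Phi$, squares included, by $\Lambda\mathbf y^\top M\mathbf z$, and each linear monomial $v$ by $\Lambda kv$. In cell $a$, let $z_a$ be the $z$-block of the fast switch with $\varsigma=+1$. Let $v_a$ be the $v$-block of the slow switch with $\varsigma=+1$. For $\zeta\in\{0,1\}^N$, set
$$U_\zeta=U_0+\delta k\sum_a\zeta_av_a,\qquad \delta=\frac\eta{kN},\qquad \eta=C_1\varepsilon\sqrt{k/N},$$
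where $C_1$ is a large absolute constant. These models differ only in their external fields. Their degrees are at most $11D$, and they all lie in $\Theta(d,\alpha,\beta)$ for absolute constants $d,\alpha,\beta$.

The mechanism is as follows. The blocks $y_a$ align with one another, and their common sign changes much more often than any switch. The block $z_a$ has a lower barrier when this common sign is positive. It therefore flips at a rate proportional to the fraction of time spent in the positive state, and $N$ such blocks measure that fraction to accuracy about $N^{-1/2}$. The slow switches do not move on this time scale. Their signs determine which unknown fields act on the blocks $y_a$.

**Theorem 2.** *There are absolute constants $d,\alpha,\beta,c>0$ such that the following holds for large $p$ and $p^{-1/3}\le\varepsilon\le1/3$. On $\Theta(d,\alpha,\beta)$, pointwise and uniform $\varepsilon$-accuracy require, respectively,*
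$$T\ge\frac{c\,p^2}{\varepsilon^2\log^2p}\qquad\text{and}\qquad T\ge\frac{c\,p^3}{\varepsilon^2\log^3p}.$$
*This holds even if the graph and all couplings are known, and the horizon is bounded by a fixed polynomial in $p$.*

The theorem follows from a separation lemma, whose proof occupies the rest of the section.

**Lemma 4.** *If $\zeta$ and $\zeta'$ differ in at least $N/4$ coordinates, then there are $x$ and $t\le Q^{1.1B}$ with $\|P_t^\zeta(x,\cdot)-P_t^{\zeta'}(x,\cdot)\|_{\rm TV}>2\varepsilon$.*

*Proof of Theorem 2.* Start the observation from a fixed state. Changing the field in (1) by $\delta$ costs relative entropy at most $\delta^2/2$ per update. The observations under any two of our models therefore have relative entropy at most
$$\Delta=\frac{kNT\delta^2}2=\frac{C_1^2\varepsilon^2T}{2N^2}.$$
By Lemma 4, a pointwise accurate forecaster distinguishes two of the models, with error probability at most $1/4$ under each. Pinsker's inequality forces $\Delta\ge1/2$.

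By the Gilbert–Varshamov bound, there are at least $e^{N/8}$ vectors $\zeta$ with pairwise distances at least $N/4$. A uniformly accurate forecaster identifies the true one with probability at least $3/4$. Fano's inequality forces $\Delta+\log2\ge3N/32$. ∎

### A. Equilibrium estimates

We write $f\lesssim g$ if $f\le e^{Ck}g$ for all large $p$, where $C$ does not depend on $\Lambda$. This notation absorbs factors $p$ and $2^k$, as well as constants depending on $\Lambda$. In particular, all single-spin jump rates are $\gtrsim1$. By choosing $\Lambda$ large, we make the factor $e^{Ck}$ smaller than any prescribed positive power of $Q$.

Fix $\kappa\in\{\pm1\}^N$. Let $\Omega_\kappa$ be the set of states in which both slow switches of each cell $a$ have sign $\kappa_a$. The *restricted chain* is the Glauber dynamics of $U_\zeta$ with jumps out of $\Omega_\kappa$ suppressed. Its stationary law $\pi$ is the Gibbs distribution conditioned on $\Omega_\kappa$. We write $L$, $P_t$ and $\mathcal E$ for its generator, semigroup and Dirichlet form. All estimates are uniform in $\zeta$ and $\kappa$.

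We use two observations repeatedly. First, $|U_\zeta-U_0|\le\eta=o(1)$, so $\zeta$ changes stationary probabilities only by factors $1+O(\eta)$. Second, condition on all but at most three blocks. Each feasible value of the remaining averages then has probability $Q^{\Phi-\max\Phi}$, up to factors $e^{\pm Ck}$. Indeed, by (6) each term of $U_0$ is within $k$ of $\Lambda k$ times the corresponding term of $\Phi$, and there are at most $2^{3k}$ configurations.

Let $\mathcal O_\pm$ be the event that $\pm y_a>0.9$ for every $a$. Put $v_a^*=1$ if $\kappa_a=1$, and $v_a^*=\operatorname{sgn}y_a$ if $\kappa_a=-1$.

**Lemma 5.**

*(i) Given all spins outside a switch in cell $a$, each value of its average $z$ has probability $\lesssim Q^{-b(1-z^2)}$. If $\varsigma y_a<-0.9$, this probability is also $\lesssim Q^{-b(1-z^2)+2|z|-1}$.*

*(ii) We have $1-\pi(\mathcal O_+\cup\mathcal O_-)\lesssim Q^{-1}$ and $\pi(\mathcal O_\pm)=\frac12+o(1)$.*

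*(iii) The probability that $\mathcal O_+\cup\mathcal O_-$ holds and $\sum_a|v_a-v_a^*|>N/100$ is at most $e^{-cN}$.*

*Proof.* (i) The maximum of (7) over $v,w$ is $bz^2+2\max(1+\varsigma y_a,|z|)$. Compare this with its value at $|z|=1$.

(ii) Given the other blocks, $\Phi$ equals $10y_a^2$ plus an affine function of $y_a$. Hence $\pi(|y_a|\le0.9)\lesssim Q^{-1.9}$.

Define the *reflection* of a cell by negating $\mathbf y_a$ and exchanging the switches that have the same barrier and opposite polarities. This preserves $\Omega_\kappa$ and the part of $U_0$ internal to the cell. If $y_ay_{a+1}\le-0.81$, reflecting all cells after $a$ raises $U_0$ by at least $1.62\Lambda k-2k$. This event therefore has probability $\lesssim Q^{-1.62}$. A union bound gives the first claim, and reflecting all cells gives the second.

(iii) Given the blocks $\mathbf y_a$, the switches are independent. Suppose $|y_a|>0.9$, and consider the switch containing $v_a$. Replacing $z$ by $\kappa_a$ does not decrease (7). Replacing $v_a$ by $v_a^*$ then increases (7) by at least $0.9|v_a-v_a^*|$. Hence $|v_a-v_a^*|>0.001$ has conditional probability $\lesssim Q^{-0.0009}$, which is $o(1)$. Now apply Hoeffding's inequality. ∎

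### B. Separation of time scales

For a switch with barrier $b$, define
$$V=Q^{-b(|z|-2/b)_+^2}\le Q^{-bz^2+4|z|}. \tag{8}$$
By Lemma 5(i), the conditional mean of $V$ given all spins outside the switch is $\lesssim Q^{-b+4}$.

**Lemma 6.** *Starting from $x$, a switch changes sign by time $t$ with probability at most $V(x)+tQ^{-0.9b}$. Two distinct switches both do so with probability at most the product of their bounds. This holds for the unrestricted chain, and for fast switches in the restricted chain.*

*Proof.* We show that the drift $LV$ is at most $Q^{-0.9b}$ in every state. If $|z|\le2/b$, then $V$ takes its maximum value $1$, so $LV\le0$. The cases $z>2/b$ and $z<-2/b$ are symmetric, and we treat the first.

Put $\gamma=2\Lambda(2bz-4)$. By convexity of $(|z|-2/b)_+^2$, a downward flip in $\mathbf z$ multiplies $V$ by at most $e^\gamma$, and an upward flip multiplies it by at most $e^{-\gamma}$. By (6), all but $4b^2\rho^2k$ spins of $\mathbf z$ have local field at least $\Lambda(2bz-3)$. Downward flips therefore have total rate at most
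$$k(e^{-\gamma-2\Lambda}+4b^2\rho^2)\le2ke^{-\gamma-2\Lambda}.$$
If $z\le0.96$, upward flips have total rate at least $k/200$, so
$$LV\le kV(1-e^{-\gamma})\big(2e^{-2\Lambda}-\tfrac1{200}\big)\le0 .$$
If $z>0.96$, then $LV\le kV\le Q^{-0.9b}$.

It follows that $V(\sigma^u)+(t-u)Q^{-0.9b}$, stopped at the first sign change, is a nonnegative supermartingale on $[0,t]$. It is at least one when the sign changes, which proves the first claim. The supermartingales of two switches have finite variation and no common jumps. Their product is therefore a supermartingale, which proves the second claim. ∎

**Lemma 7.** *Fix the signs of all switches, and suppress every jump that changes one of them. The resulting chain has spectral gap at least $Q^{-145}$.*

*Proof.* In this proof $\pi$ denotes the stationary law of this chain. We use the canonical path bound [23]. Given a path between each pair of states, the inverse gap is at most
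$$\max_{(\omega,\omega')}\ \frac1{\pi(\omega)L(\omega,\omega')}\sum_{(x,x')\text{ whose path uses }(\omega,\omega')}\pi(x)\pi(x')\cdot\text{length}.$$
To go from $x$ to $x'$, treat the cells in order. In cell $a$, first flip the minority spins of the four $z$-blocks, so that each has $|z|=1$. Then flip, one at a time, the spins of the cell that differ from $x'$. The whole path has length at most $2p$.

Let $\omega$ be a state visited while treating cell $a$. Let $\omega^*$ agree with $x$ on earlier cells and with $x'$ on later cells. On cell $a$, let $\omega^*$ be a fixed admissible configuration with all four $|z|=1$.

In $U_0(x)+U_0(x')-U_0(\omega)-U_0(\omega^*)$, all terms that avoid cell $a$ cancel. Each switch of that cell satisfies $z(x)^2+z(x')^2\le z(\omega)^2+1$, so the terms $bz^2$ contribute at most $Ck$. The other monomials of $\Phi$ that meet the cell have coefficients of total magnitude at most $36$. Hence
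$$\pi(x)\pi(x')\lesssim Q^{144}\,\pi(\omega)\pi(\omega^*).$$
The pair $(x,x')$ is determined by $a$, $\omega$, $\omega^*$ and $26k$ further bits. Summing over $\omega^*$ shows that the inverse gap is $\lesssim Q^{144}$. ∎

### C. Flipping rates

Let $\chi_a=\operatorname{sgn}z_a$ and $\tau=Q^{0.3B}$. With norms taken under $\pi$, define
$$r_a=\min_f\big\{\mathcal E(f)+\tau^{-1}\|f-\chi_a\|_2^2\big\}. \tag{9}$$
The minimizer is $f_a=(1-\tau L)^{-1}\chi_a$. This is the average of $P_u\chi_a$ over an exponential time $u$ of mean $\tau$. The minimum satisfies $\tau r_a=1-\langle\chi_a,f_a\rangle$.

**Lemma 8.** *We have $Q^{-B}\lesssim r_a\lesssim Q^{-B}$. Let $t\le Q^{1.1B}$ be a multiple of $\tau$. For the stationary restricted chain, the law of $(\chi_a(\sigma^0)\chi_a(\sigma^t))_{a\le N}$ is within total variation $1/p$ of that of independent signs with means $e^{-r_at}$.*

*Proof.* *Size of $r_a$.* A jump can change $\chi_a$ only when $|z_a|=1/k$. By Lemma 5(i), $r_a\le\mathcal E(\chi_a)\lesssim Q^{-B}$.

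For the lower bound, let $\mathcal G$ be the event that $y_a$ and the three blocks of the switch all equal $1$. Given the other blocks, $\Phi$ is maximized at $|y_a|=1$, so reflecting all cells shows that $\pi(y_a=1)\gtrsim1$. Given $y_a=1$, the point $(1,1,1)$ maximizes (7). Hence $\pi(\mathcal G)\gtrsim1$.

From each $x\in\mathcal G$, flip the spins of $\mathbf z_a$ in a fixed order, ending at a state $x^*$. These paths are disjoint, and every state on the path from $x$ has probability $\gtrsim Q^{-B}\pi(x)$. For any $f$,
$$2\le|f-\chi_a|(x)+\sum_{\text{path}}|\nabla f|+|f-\chi_a|(x^*).$$
Square this, apply Cauchy–Schwarz, multiply by $Q^{-B}\pi(x)$ and sum over $\mathcal G$. Since $\tau^{-1}\ge Q^{-B}$, we obtain $r_a\gtrsim Q^{-B}$.

*One switch.* For each fast switch, the map $(\mathbf z,\mathbf v,\mathbf w)\mapsto(-\mathbf z,\mathbf w,\mathbf v)$ is an exact symmetry of the restricted chain. Consider the functions that are odd under the symmetry of the switch containing $z_a$ and even under all the others. They form an $L$-invariant space containing $\chi_a$.

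A function in this space that is orthogonal to $\chi_a$ has conditional mean zero given the signs of all switches. By Lemma 7, all eigenvalues of $-L$ on the space except the lowest are at least $Q^{-145}$. The lowest, $\lambda$, satisfies $\lambda\le\mathcal E(\chi_a)\lesssim Q^{-B}$.

For $u_0=Q^{146}$, the function $P_{u_0}\chi_a$ is therefore within $e^{-Q}$ in $L^2$ of a $\lambda$-eigenfunction $\psi$. Since $\chi_a$ takes values $\pm1$,
$$\|\chi_a-P_{u_0}\chi_a\|_1=1-\langle\chi_a,P_{u_0}\chi_a\rangle\le u_0\,\mathcal E(\chi_a).$$
Thus $\|\chi_a-\psi\|_1\le Q^{-0.9B}$, and so $\|P_u\chi_a-e^{-\lambda u}\chi_a\|_1\le2Q^{-0.9B}$ for every $u$. Averaging over an exponential time gives $|\tau r_a-\tau\lambda|\le(\tau\lambda)^2+2Q^{-0.9B}$. Consequently,
$$\|P_\tau\chi_a-e^{-r_a\tau}\chi_a\|_1\le5Q^{-0.9B}. \tag{10}$$

*All switches.* Let $\mathsf K_x$ be the law of the set $\{a:\chi_a(\sigma^\tau)\ne\chi_a(x)\}$ when $\sigma^0=x$. Let $\mathsf K$ be the law of a set that contains each $a$ independently with probability $(1-e^{-r_a\tau})/2$.

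By (10), the inclusion probabilities of $a$ under $\mathsf K_x$ and $\mathsf K$ differ by $\lesssim Q^{-0.9B}$ in $L^1(\pi)$. By Lemma 6 and the bound following (8), $\mathsf K_x$ gives sets with two or more elements probability $\lesssim Q^{-1.2B}$, on average over $x\sim\pi$. The same bound holds for $\mathsf K$. Therefore
$$\mathbb E_\pi\|\mathsf K_x-\mathsf K\|_{\rm TV}\lesssim Q^{-0.9B}.$$
Divide $[0,t]$ into at most $Q^{0.8B}$ windows of length $\tau$. By the Markov property and stationarity, the sets produced by these windows can be coupled with independent draws from $\mathsf K$, with total failure probability $\lesssim Q^{-0.1B}$. Taking parities proves the lemma. ∎

Now fix $\zeta,\zeta'$ as in Lemma 4. After exchanging them if necessary, the set $S=\{a:\zeta'_a<\zeta_a\}$ has at least $N/8$ elements. Choose $\kappa_a=-1$ exactly for $a\in S$. Primes refer to the model $\zeta'$.

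**Lemma 9.** *For every $a$, we have $r'_a\le(1-\eta/20)\,r_a$.*

*Proof.* Define a probability measure that records where the cost in (9) is incurred:
$$\nu(x)=\frac{\pi(x)}{r_a}\Big[\frac12\sum_{x'\ne x}L(x,x')\big(f_a(x')-f_a(x)\big)^2+\frac{(f_a(x)-\chi_a(x))^2}{\tau}\Big].$$
Let $V$ be the function (8) for $z_a$. Lemma 6 gives $|f_a-\chi_a|\le2(V+Q^{-0.6B})$. One jump changes $V$ by a bounded factor, and $V=1$ wherever a jump can change $\chi_a$. Together with Lemma 8, this yields
$$\nu(x)\lesssim Q^B\pi(x)\big(V(x)^2+Q^{-1.2B}\big). \tag{11}$$
Parts (i) and (ii) of Lemma 5 give $\pi(z_a=z,\ \mathcal O_+^c)\lesssim Q^{-B(1-z^2)+2|z|-1}$. By (8) and (11),
$$\nu(\mathcal O_+^c)\lesssim\max_zQ^{-Bz^2+10|z|-1}+Q^{-0.2B}\lesssim Q^{-1/2}.$$
Moreover, $\nu/\pi$ is polynomially bounded in $p$. The event in Lemma 5(iii) therefore has probability $o(1)$ under $\nu$ as well as under $\pi$.

Let $W=U_{\zeta'}-U_\zeta$, so that $|W|\le\eta$. On $\mathcal O_\pm$, outside the event of Lemma 5(iii), $W$ is within $\eta/100$ of a constant $W_\pm$. By the choice of $\kappa$,
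$$W_--W_+=2\delta k|S|\ge\eta/4 .$$
The measure $\nu$ concentrates on $\mathcal O_+$, while $\pi$ splits evenly between $\mathcal O_+$ and $\mathcal O_-$. Hence
$$\nu(W)-\pi(W)\le-\eta/8+\eta/50+o(\eta)\le-\eta/10 .$$
Finally, use $f_a$ as a test function in (9) for the model $\zeta'$. We have $\pi'=\pi e^W/\pi(e^W)$, and each jump rate changes by a factor of at most $e^{2\delta}$. Thus
$$\frac{r'_a}{r_a}\le e^{2\delta}\,\frac{\nu(e^W)}{\pi(e^W)}\le1-\frac\eta{10}+O(\eta^2+\delta)\le1-\frac\eta{20}.\qquad∎$$

### D. Proof of the separation lemma

By Lemma 8, the rates $r_a$ occupy $O(k)$ dyadic scales. There are therefore a time $t=2^j\tau\le Q^{1.1B}$ and a set $I$ of size at least $cN/k$ such that $1\le tr_a\le2$ for all $a\in I$. For these indices, Lemma 9 gives
$$e^{-r'_at}\ge e^{-r_at}+\eta/150,\qquad e^{-r_at}\in[e^{-2},e^{-1}].$$

Compare the sums over $I$ of independent signs with these two sets of means. The primed sum stochastically dominates a sum with means exactly $e^{-r_at}+\eta/150$. Place a threshold halfway between the expectation of this last sum and that of the unprimed sum. By the Berry–Esseen theorem, the two product laws have total variation distance at least
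$$\mathbb P\big(|Z|\le\eta\sqrt{|I|}/300\big)-O(|I|^{-1/2}),$$
where $Z$ is a standard normal variable.

Choose $C_1$ so that $\eta\sqrt{|I|}/300\ge10\varepsilon$. Since $p^{-1/3}\le\varepsilon\le1/3$, the displayed quantity is at least $2.9\varepsilon-o(\varepsilon)$. By Lemma 8, the same lower bound holds for the laws of $(\sigma^0,\sigma^t)$ under the two stationary restricted chains.

Starting both chains from $\pi$ changes this distance by $O(\eta)=o(\varepsilon)$. Removing the restriction changes it by at most the sum, over the two models, of the probabilities that a slow switch changes sign by time $t$. By Lemma 6, these probabilities are $\lesssim Q^{-2B+4}+tQ^{-1.8B}$, hence $o(\varepsilon)$. Thus
$$\mathbb E_{x\sim\pi}\|P_t^\zeta(x,\cdot)-P_t^{\zeta'}(x,\cdot)\|_{\rm TV}>2\varepsilon,$$
which proves Lemma 4. ∎

## V. A lower bound for asymmetric couplings

Without symmetry there is no bound on entropy production, and the dynamics can keep time. We construct a model that counts exponentially many flips of a metastable block. Its state then reveals the mean time between flips to exponential precision.

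Let $k=\lfloor\sqrt{p/5}\rfloor$, let $\Lambda$ be a new large constant, and take $M$ as in (6) with $\rho=e^{-\Lambda^3}$. The model has a *source* block $z_0$ and $k$ *stages*. Stage $j$ has four blocks $y_{j,i}$, with $i\in\mathbb Z_4$. Its input is $z_{j-1}$ and its output is $z_j=y_{j,0}$.

Each block has a *gain* $\gamma$ and a *drive* $g$, which is a linear combination of blocks. The vector of local fields on the block is $\gamma M\mathbf g$. The source has drive $z_0$ and gain $b\in[\Lambda,\Lambda^2]$, which is the only unknown parameter. The block $y_{j,i}$ has gain $\Lambda^3$ and drive
$$\tfrac52y_{j,i}+y_{j,i-1}-y_{j,i+1}+(-1)^iz_{j-1}. \tag{12}$$
These models lie in $\vec\Theta(d,\alpha,\beta)$ for absolute constants $d,\alpha,\beta$. The forecast starts from the state in which every $z_j$ equals $1$ and all other blocks equal $-1$.

**Theorem 3.** *There are absolute constants $d,\alpha,\beta,c>0$ such that, for large $p$, pointwise $\frac13$-accuracy on $\vec\Theta(d,\alpha,\beta)$ requires $T\ge e^{c\sqrt p}$.*

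### A. A reliable counter

Say that a block is *pushed toward* $s\in\{\pm1\}$ when its drive satisfies $sg\ge0.1$. Let $Y$ be the number of its spins that differ from $s$. By (6), all but $\rho k$ spins of a pushed block have local field at least $\gamma/20$ in the direction $s$. Hence $Y$ increases at rate at most $2ke^{-\gamma/10}$. If $Y\ge2\rho k$, it decreases at rate at least $Y/4$.

**Lemma 10.** *Consider a block $y$ of gain $\gamma$, and a time window of length $t$ beginning at a stopping time. Except with probability $(1+pt)e^{-\gamma k/10^4}$, the following hold whenever $y$ is pushed toward $s$ throughout a subinterval $[u,u')$:*

*(a) $sy(u')\ge sy(u)-0.02$;*

*(b) if $u'-u\ge k$, then $sy\ge0.99$ at some time in $[u,u']$.*

*Proof.* While the block is pushed and $Y\ge k/200$, the rates above make $\exp(\gamma Y/20+ku/2000)$ a supermartingale in the time $u$. A violation of (a) requires $Y$ to rise by $k/250$ within this regime. A violation of (b) requires the regime to last for time $k$. From a given starting time, these events have probabilities at most $e^{-\gamma k/5000}$ and $e^{\gamma k/20-k^2/2000}$. Sum over the beginning of the window and over all jumps in it, whose expected number is at most $pt$. ∎

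Divide the history of each $z_j$ into *phases* $0,1,2,\dots$, where phase $i$ ends as soon as $(-1)^iz_j<-0.2$. A *plateau* is an interval within phase $i$ on which $(-1)^iz_j\ge0.97$.

A block $y$ is *locked at $s$* if it has been pushed toward $s$ ever since a time when $sy\ge0.99$. Under (a), a locked block satisfies $sy\ge0.97$.

**Lemma 11.** *Suppose that source phases $1,\dots,2^{k+1}$ each contain a plateau of length $4k^2$, and that all stage blocks satisfy (a) and (b) until these phases end. Then $y_{k,1}\ge0.97$ during source phases $2,\dots,2^k-1$, and $y_{k,1}\le-0.97$ during source phases $2^k+1,\dots,2^{k+1}$.*

*Proof.* Consider one stage with blocks $y_i$, and suppose that each input phase $i\ge1$ has a plateau longer than $3k$. We claim that at the end of input phase $i$, the block $y_i$ is locked at $+1$ and the other three are locked at $-1$. For phase $0$, formula (12) shows that all four blocks remain locked at their initial values.

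Assume the claim for phase $i-1$. Throughout phase $i$, the drive of $y_{i+1}$ is at most $-2.425+2+0.2<-0.1$, and the drive of $y_{i+2}$ is at most $-2.425-0.97+2<-0.1$. Both blocks therefore stay locked at $-1$. The other two blocks behave as follows.

1. Until $y_i$ first exceeds $0.2$, the drive of $y_{i-1}$ is at least $2.425-1-0.2-1>0.1$. So $y_{i-1}$ stays locked at $+1$.
2. On the plateau, while $y_{i-1}$ is locked at $+1$, the drive of $y_i$ is at least $-2.5+3(0.97)>0.1$. By (b), $y_i$ exceeds $0.2$ no later than time $k$ into the plateau.
3. Once $y_i$ has exceeded $0.2$, its drive is at least $2.5(0.18)-1+0.97-0.2>0.1$, and (a) keeps it at least $0.18$. It is pushed toward $+1$ for the rest of the phase, and it locks within a further time $k$.
4. After that, on the plateau, the drive of $y_{i-1}$ is at most $2.5-3(0.97)<-0.1$. As in step 3, once $y_{i-1}$ has fallen below $-0.2$, it is pushed toward $-1$ for the rest of the phase.

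The claimed locks are thus in place by time $3k$ into the plateau.

It follows that the output $y_0$ begins its phases $2m$ and $2m+1$ during input phases $4m$ and $4m+1$, respectively. In each case the input plateau, less its first $3k$ units of time, is an output plateau. Since $4k^2>k\cdot3k$, the argument applies to all $k$ stages in turn.

In particular, $z_{k-1}$ begins its phases $1$, $2$ and $5$ during source phases $1$, $2^k$ and $2^{k+1}+1$. The last stage responds before the corresponding source plateau ends. The block $y_{k,1}$ locks at $+1$ in input phase $1$, locks at $-1$ in input phase $2$, and stays there until input phase $5$. ∎

### B. Timing the source

*Proof of Theorem 3.* When a source phase of sign $s$ begins, we have $sz_0>0.2$. By Lemma 10, except with probability $e^{-k}$, the source remains pushed toward $s$ for time $e^{5k}$, and the phase has a plateau of length $4k^2$.

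During this time the source is also very likely to visit the constant configuration $s\mathbf 1$. Its next update lowers $Y$ with probability at least $Y/(4k)$ if $Y\ge2\rho k$, and with probability at least $e^{-2b}Y/(4k)$ otherwise. From any pushed state, it therefore reaches $Y=0$ within $k$ updates with probability at least
$$\frac{k!}{(4k)^k}\,e^{-4b\rho k}\ge e^{-3k}.$$
Except with probability $e^{-k}$, there is time for $e^{4k}$ such attempts and one of them succeeds. By a union bound, with probability $1-o(1)$, each of the first $2^{k+2}$ phases contains both a long plateau and a visit to its constant configuration.

Let $\tau_1<\tau_2<\cdots$ be the times at which the source alternately hits $-\mathbf 1$ and $+\mathbf 1$. On the event just described, $\tau_m$ lies in phase $m$ for $m<2^{k+2}$. The source evolves autonomously and is symmetric under a global flip, so the increments of $(\tau_m)$ are i.i.d. Let $\mu(b)$ be their mean.

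The source is ferromagnetic. By the monotone coupling, the hitting time of $-\mathbf 1$ is stochastically largest from $+\mathbf 1$. Hence $\mathbb P(\tau_1>u+v)\le\mathbb P(\tau_1>u)\,\mathbb P(\tau_1>v)$. Integrating over $u$ and $v$ gives $\operatorname{Var}\tau_1\le\mu(b)^2$.

In each unit of time, every source spin is updated and left at $-1$ with probability at least $e^{-3bk}$. Thus $\mu(b)\le e^{3bk}$. On the other hand, Lemma 10 gives $\mu(\Lambda^2)\ge e^{\Lambda^2k/10^5}$, which exceeds $e\,\mu(\Lambda)$ when $\Lambda$ is large.

Put $\delta=2^{-k/3}$. The continuous function $\log\mu$ passes through $\lfloor1/\delta\rfloor$ successive increments of size $\delta$ on $[\Lambda,\Lambda^2]$. So there are $b,b'$ with
$$|b-b'|\le2\Lambda^2\delta,\qquad \mu(b')=e^\delta\mu(b).$$
Take the horizon $t=2^ke^{\delta/2}\mu(b)$. For $m$ of order $2^k$, the relative standard deviation of $\tau_m$ is $O(2^{-k/2})=o(\delta)$. By Chebyshev's inequality, with probability $1-o(1)$,
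$$\tau_{2^k+1}<t<\tau_{2^{k+1}}\quad\text{under }b,\qquad \tau_2<t<\tau_{2^k-1}\quad\text{under }b'.$$

With probability $1-o(1)$, all relevant phases end before time $e^{4\Lambda^2k}$. The stage blocks have gain $\Lambda^3$, so by Lemma 10 they satisfy (a) and (b) up to that time with probability $1-o(1)$. Lemma 11 now shows that $y_{k,1}(t)$ is negative under $b$ and positive under $b'$, each with probability $1-o(1)$. The two laws at time $t$ are therefore at total variation distance $1-o(1)$.

The observations under $b$ and $b'$ have relative entropy at most
$$kT(b-b')^2/2\le2\Lambda^4kT\,2^{-2k/3}.$$
As in the proof of Theorem 2, an accurate forecaster forces this quantity to be at least $1/2$. Hence $T\ge2^{k/2}$ for large $p$. ∎

## VI. Discussion

A polynomially long record of the Glauber dynamics determines its behavior on every time scale, including transitions far too rare to have been observed. The worst-case cost is already reached at polynomial horizons. Locality makes the parameters learnable, but Theorem 3 shows that locality alone does not make the future predictable. That conclusion also uses reversibility.

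The algorithm outputs a model, and simulating that model to horizon $t$ takes about $pt$ steps. No general shortcut should be expected, since sampling the limit $t\to\infty$ is computationally hard [24].

Several questions remain open. Theorem 2 leaves a logarithmic gap and uses a large constant degree, so the rates on specific graphs such as lattices could be smaller. We do not know whether the exponent $\sqrt p$ in Theorem 3 is optimal. Finally, the uniform bound covers forecasts from the last observed state, and it would be interesting to know whether $O(p^2)$ updates per node suffice for that task.
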